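\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,dsfont,cite}
\usepackage[ruled,vlined]{algorithm2e}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathsf T}
\newcommand{\one}{\mathds 1}
\newcommand{\cN}{\mathcal N}
\newcommand{\cM}{\mathcal M}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Asm}{Assumption}
\allowdisplaybreaks

\title{One Malicious Agent Can Block Linear-Consensus Social Learning on Every Reversible Network with Gaussian Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In non-Bayesian social learning, agents combine private data with the beliefs of their neighbors to find the true hypothesis. We consider two hypotheses, independent observations, and malicious agents that obey the update rule but receive data from the false hypothesis. For the linear consensus rule of Jadbabaie et al.\ with Gaussian data, we prove that every connected reversible network with positive self-weights contains one agent whose corruption prevents all agents from learning, however large the network and however weak the data. The same holds for log-likelihood ratios bounded by $b$ when the self-weights are at most $e^{-10b}$. It also holds for identical agents with general likelihoods on symmetric translation-invariant networks with self-weights at least $1/2$. In contrast, a directed ring with weak Gaussian data tolerates a constant fraction of malicious agents. When learning is blocked in this way and the honest agents hold a weighted majority, one sampled vote per agent and round reveals every informative malicious agent.
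\end{abstract}

\section{Introduction and Related Work}

Non-Bayesian social learning allows a network to test hypotheses using only private data streams and local communication. Each agent applies Bayes' rule to its newest observation and pools the result with the beliefs of its neighbors. The pooling is either linear, as in the consensus rule of Jadbabaie et al.~\cite{jmst} and its diffusion variant~\cite{zhao}, or geometric~\cite{nedic,lalitha}. When all data come from one identifiable hypothesis, both families find it on strongly connected networks.

Shumovskaia, Kayaalp, and Sayed~\cite{source} study agents that are malicious in a mild sense: they run the prescribed algorithm, but their data come from a false hypothesis. Under geometric pooling, a few such agents are overruled and become hard to recognize from their final beliefs. For this reason,~\cite{source} uncovers them by inverting the belief recursion. Two questions lie behind that work. How many malicious agents can a network overrule, and what trace do they leave? Standard geometric pooling overrules any minority, with agents weighted by centrality and informativeness~\cite{nedic}. For linear pooling we know of no answer. Since it gives no agent a veto, it has been suggested as the more robust choice against attacks~\cite[Sec.~II-C]{kayaalp}.

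In this work, we show that linear pooling can fail to overrule even one agent. We assume two hypotheses, independent observations, strong connectivity, positive self-weights, and square-integrable log-likelihood ratios. Under the consensus rule, corrupting one suitably chosen agent blocks learning in each of the following cases:
\begin{itemize}
\item any reversible network, with Gaussian data of arbitrary and unequal strengths (Theorem~\ref{thm:gauss});
\item any reversible network, with log-likelihood ratios bounded by $b$ and self-weights at most $e^{-10b}$ (Theorem~\ref{thm:bounded});
\item any symmetric translation-invariant network of identical agents with self-weights at least $1/2$ (Theorem~\ref{thm:group}). Here any agent will do, and the diffusion rule is covered as well.
\end{itemize}
None of these conditions involves the size of the network. Reversibility cannot simply be dropped: a directed ring with weak Gaussian data overrules a constant fraction of its agents, wherever they are placed (Theorem~\ref{thm:ring}).

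Blocking means that, at a positive fraction of the time instants, all agents are simultaneously almost certain of the false hypothesis. This fraction may be very small, and we do not claim that the agents are usually wrong. The persistence of the false belief also answers the second question. If the honest agents hold a weighted majority, an observer who knows the weights can locate all informative malicious agents by counting sampled votes (Theorem~\ref{thm:detect}).

Earlier results on fragility and defense concern stronger adversaries, namely, stubborn agents that never update~\cite{stubborn} and Byzantine agents that send arbitrary messages~\cite{su,mitra}. In comparison, our malicious agent listens to its neighbors and may have arbitrarily weak evidence. The works~\cite{speed,kayaalp} relate the speed of linear pooling to a Lyapunov exponent when everyone is honest. We determine the sign of this exponent after one agent is corrupted. Mathematically, it is the free energy of a directed polymer with a defect line. The closest result we know is~\cite{alexander}, which bounds such a free energy from below on the integer line, for weak disorder, when the defect exceeds an unspecified large multiple of the disorder variance. In our Gaussian model this multiple is exactly one, the graph is arbitrary, and the disorder sits on the self-loops.

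Several tools are borrowed. Lemma~\ref{lem:exp} follows the stochastic persistence arguments of population dynamics~\cite{benaim}. Theorem~\ref{thm:gauss} adapts the Gaussian convexity argument of~\cite{chen}, and Theorem~\ref{thm:bounded} uses a discrete substitute for it. Theorem~\ref{thm:group} combines size-biasing along a random path~\cite{birkner} with an averaging of shifted environments similar to~\cite{junk}. The first half of the proof of Theorem~\ref{thm:ring} is the fractional moment method of~\cite{comets,lacoin}.

\section{Social Learning Model}

A set $\cN$ of $N\geq2$ agents must choose between the true hypothesis $\theta_0$ and a false one, $\theta_1$. Agent $k$ gives weight $a_{\ell k}\geq0$ to agent $\ell$, and the matrix $A=[a_{\ell k}]$ is left stochastic. Its Perron vector $u$ satisfies $Au=u$, $u>0$, and $\one^\T u=1$. The network is \emph{reversible} if
\begin{align}
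u_k a_{\ell k}=u_\ell a_{k\ell},\qquad \forall k,\ell\in\cN .
\end{align}
Equivalently, each agent normalizes symmetric link weights. The averaging, Metropolis, and Laplacian rules on undirected graphs are all reversible.

At time $i$, agent $k$ observes $\zeta_{k,i}\sim L_k(\cdot|\theta_k^\star)$. As in~\cite{source}, $\theta_k^\star=\theta_1$ for the agents in a \emph{malicious} set $\cM$, and $\theta_k^\star=\theta_0$ for the remaining, \emph{honest}, agents. We write
\begin{align}
\xi_{k,i}\triangleq\frac{L_k(\zeta_{k,i}|\theta_1)}{L_k(\zeta_{k,i}|\theta_0)},\quad
D_k\triangleq D_{\rm KL}\big(L_k(\theta_0)\,\|\,L_k(\theta_1)\big),
\end{align}
and call agent $k$ \emph{informative} if $D_k>0$. Let $x_{k,i}$ be the belief of agent $k$ in the false hypothesis. The following conditions are in force throughout.

\begin{Asm}[\textbf{Network and data}]\label{asm}
The graph is strongly connected and $a_{kk}>0$ for all $k$. Observations are independent across agents and time. The two likelihoods of each agent are mutually absolutely continuous, and $\log\xi_{k,i}$ has a finite second moment under both. Some agent is informative, and $0<x_{k,0}<1$ for all $k$.
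\end{Asm}

The local Bayesian update is
\begin{align}
\psi_{k,i}=x_{k,i-1}\widetilde\xi_{k,i},\qquad
\widetilde\xi_{k,i}\triangleq\frac{\xi_{k,i}}{1+x_{k,i-1}(\xi_{k,i}-1)} .
\end{align}
It is followed by the \emph{consensus} rule~\cite{jmst}
\begin{align}
x_{k,i}=a_{kk}\psi_{k,i}+\textstyle\sum_{\ell\neq k}a_{\ell k}x_{\ell,i-1},
\label{eq:cons}
\end{align}
or by the \emph{diffusion} rule $x_{k,i}=\sum_\ell a_{\ell k}\psi_{\ell,i}$~\cite{zhao}. We use the consensus rule unless stated otherwise. The network \emph{learns} if the vector $x_i$ tends to $0$.

For a positive vector $y$, let $M(y)$ be $A^\T$ with its $k$th diagonal entry multiplied by $y_k$ for every $k$. Under diffusion, let $M(y)=A^\T{\rm diag}(y)$ instead. In both cases $x_i=M(\widetilde\xi_i)x_{i-1}$, and $\widetilde\xi_i\approx\xi_i$ near the truth. For positive vectors $y_1,\dots,y_n$, define
\begin{align}
Z_n(y)\triangleq u^\T M(y_n)\cdots M(y_1)\one=\E_R\prod_{i=1}^n y_{R_{i-1},i}^{\,J_i}.
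\label{eq:path}
\end{align}
Here $R$ is a random path generated backward from $R_n\sim u$, which moves from $k$ to $\ell$ with probability $a_{\ell k}$. The exponent is $J_i=\mathbb I\{R_i=R_{i-1}\}$ under consensus and $J_i=1$ under diffusion. By the Furstenberg--Kesten theorem~\cite{fk}, the limit
\begin{align}
\gamma=\gamma(\cM)\triangleq\lim_{n\to\infty}\tfrac1n\log Z_n(\xi)
\end{align}
exists almost surely and in the mean, and is a finite constant. It is nondecreasing in $\cM$, because $\xi_{k,i}$ is stochastically larger under $\theta_1$.

The vector $\one-x_i$ obeys the same recursion with $1/\xi$ in place of $\xi$. We denote its exponent by $\gamma^\circ$. Under consensus, Jensen's inequality in~\eqref{eq:path} shows that $\gamma^\circ>0$ whenever
\begin{align}
\textstyle\sum_k u_ka_{kk}\,\E\log\xi_{k,i}<0 .
\label{eq:majority}
\end{align}
We refer to~\eqref{eq:majority} as a \emph{weighted honest majority}.

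\section{Stability of the Truth}

In this section, we show that the signs of the two exponents govern the nonlinear dynamics. We say that a sequence of events has \emph{positive frequency} if the fraction of the first $n$ events that occur has a positive lower limit.

\begin{Lem}[\textbf{Role of the exponents}]\label{lem:exp}
Under either rule, the following hold almost surely.
\begin{enumerate}
\item[(a)] If $\gamma>0$, then $\{\min_k x_{k,i}>1-\epsilon\}$ has positive frequency for every $\epsilon>0$. Moreover, with $c_k\triangleq\E(\xi_{k,i}-1)^+$,
\begin{align}
\liminf_{n\to\infty}\frac1n\sum_{i=0}^{n-1}\sum_kc_kx_{k,i}\geq\gamma .
\label{eq:mass}
\end{align}
\item[(b)] If $\gamma<0<\gamma^\circ$, then the network learns.
\item[(c)] If $\gamma>0$ and $\gamma^\circ>0$, then $\{x_i\in[\epsilon,1-\epsilon]^N\}$ has positive frequency for some $\epsilon>0$.
\end{enumerate}
\end{Lem}

\begin{proof}
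Let $h_i=\max_k|\log\xi_{k,i}|$ and $V(x)=-\log u^\T x\geq0$, and let $\pi>0$ be the smallest entry of $A^N$. Since $\widetilde\xi_{k,i}$ lies between $1$ and $\xi_{k,i}$,
\begin{align}
e^{-h_i}A^\T x_{i-1}\leq x_i\leq e^{h_i}A^\T x_{i-1}.
\label{eq:sandwich}
\end{align}
Hence $|V(x_i)-V(x_{i-1})|\leq h_i$ and
\begin{align}
x_N\geq e^{-h_1-\dots-h_N}\,\pi\,(u^\T x_0)\one .
\label{eq:spread}
\end{align}
Put $\kappa_i=\max_kx_{k,i-1}(\xi_{k,i}-1)^+$. Then $\widetilde\xi_i\geq\xi_i/(1+\kappa_i)$ and $\log(1+\kappa_i)\leq h_i$, so that
\begin{align}
u^\T x_n\geq\big(\min_kx_{k,0}\big)Z_n(\xi)\prod_{i=1}^n(1+\kappa_i)^{-1}.
\label{eq:lower}
\end{align}
The left side is at most $1$, and the conditional mean of $\log(1+\kappa_i)$ given the past is at most $\sum_kc_kx_{k,i-1}$. The strong law for martingales therefore gives~\eqref{eq:mass}.

The same strong law gives two facts about the Markov chain $x_i$.

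(F1) Let $U\geq0$ satisfy $|U(x_i)-U(x_{i-1})|\leq2h_i$. If, for some $q$, we have $\E[U(x_q)-U(x_0)]\leq-1/2$ for all starting points outside a set $\mathcal K$, then visits to $\mathcal K$ have positive frequency. Indeed, if $n_m$ counts the $j<m$ with $x_{jq}\in\mathcal K$, then
\[
0\leq U(x_{mq})\leq U(x_0)-\tfrac m2+(2q\E h_1+\tfrac12)n_m+o(m).
\]

(F2) If visits to $\mathcal K$ have positive frequency, and a set $\mathcal B$ is reached from $\mathcal K$ in a fixed number of steps with probability bounded away from zero, then visits to $\mathcal B$ have positive frequency.

(a) Apply~\eqref{eq:spread}, and then~\eqref{eq:lower} from time $N$ to time $q>N$:
\begin{align}
\E[V(x_q)-V(x_0)]\leq{}&N\E h_1-\log\pi-\E\log Z_{q-N}(\xi)\nonumber\\
&+\textstyle\sum_{i=N+1}^q\E\log(1+\kappa_i).
\label{eq:drift}
\end{align}
The first line is at most $-2$ for all large $q$. By~\eqref{eq:sandwich}, $\kappa_i\leq\|x_0\|_\infty e^{h_1+\dots+h_i}$, so the second line vanishes as $x_0\to0$ by dominated convergence. Thus~\eqref{eq:drift} is at most $-1$ when $u^\T x_0$ is below some $\epsilon_0>0$, and (F1) applies to $\mathcal K=\{u^\T x\geq\epsilon_0\}$.

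Fix an informative agent $j$. For some $c>0$, the event that $\xi_{j,i}\geq1+c$ and $\xi_{k,i}\geq1$ for all $k$ has positive probability. If it occurs $N$ times in a row, it takes $\mathcal K$ into $\{x\geq\pi\epsilon_0\one\}$. The update is increasing in $x$ and $\xi$, so each further occurrence dominates the map $\Phi$ obtained with $\xi_j=1+c$ and all other ratios equal to $1$. The iterates of $\Phi$ from $\pi\epsilon_0\one$ increase to a fixed point $x^\ast$. Since $u^\T\Phi(x)-u^\T x$ is a positive multiple of $\psi_j-x_j$, we get $x_j^\ast=1$. Then $x^\ast=A^\T x^\ast$, so $x^\ast=\one$. Now (F2) proves (a).

(b) Choose $\epsilon$ with $\gamma<\log(1-\epsilon)$. Then
\[
G_i\triangleq(1-\epsilon)^{-i}\|M(\xi_i)\cdots M(\xi_1)\|_\infty\to0,
\]
and $\sup_iG_i\leq C$ with probability at least $1/2$ for some $C\geq1$. While $\|x_{i-1}\|_\infty\leq\epsilon$, we have $\widetilde\xi_i\leq\xi_i/(1-\epsilon)$. By induction, if $\|x_0\|_\infty\leq\epsilon/C$, then $\|x_i\|_\infty\leq G_i\|x_0\|_\infty\to0$ on that event. Part (a), applied to $\one-x_i$, shows that such starting points are visited infinitely often. L\'evy's zero--one law completes the argument.

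(c) Take $U(x)=V(x)+V(\one-x)$ and a large $q$. As $x_0\to0$, the expected change of $V(\one-x)$ over $q$ steps vanishes by~\eqref{eq:sandwich} and dominated convergence. Together with~\eqref{eq:drift}, this bounds the drift of $U$ by $-1/2$ near $0$. The same holds near $\one$ by symmetry. Thus (F1) applies to $\mathcal K=\{\epsilon_0\leq u^\T x\leq1-\epsilon_0\}$ for some $\epsilon_0>0$. Conclude by (F2), using~\eqref{eq:spread} for both $x$ and $\one-x$.
\end{proof}

We say that $\cM$ \emph{blocks learning} if $\gamma(\cM)>0$. Every superset of a blocking set is blocking.

\section{Blocking by a Single Agent}

A malicious agent amplifies the false belief at one fixed location, whereas the randomness of the data suppresses it everywhere. The next lemma controls the randomness of the whole network by a quantity attached to the best single location. For $d\geq0$, let $\rho_j(d)$ be the spectral radius of $A+d\,e_je_j^\T$, where $e_j$ is the $j$th basis vector. By the Perron--Frobenius theorem, $\rho_j(d)>1$ if $d>0$.

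\begin{Lem}[\textbf{Second moment}]\label{lem:second}
Let $A$ be reversible. Let $y_{j,i}$ be independent positive random variables with mean $1$ and variance $v_j$. Suppose that $r>1$ and $d_j\geq0$ satisfy, for all $j$,
\begin{align}
\rho_j(d_j)\leq r,\qquad a_{jj}^2v_j\leq(r+a_{jj})d_j .
\label{eq:cond}
\end{align}
Then, under the consensus rule, $\E Z_n(y)^2\leq r^{2n}$.
\end{Lem}

\begin{proof}
The matrix $S={\rm diag}(u)^{1/2}A^\T{\rm diag}(u)^{-1/2}$ is symmetric and nonnegative. It has norm $1$ and the same diagonal as $A$. Let $s=\sqrt u$ entrywise, let $\Pi$ have columns $e_j\otimes e_j$, and let $C={\rm diag}(a_{jj}^2v_j)$. Independence gives
\begin{align}
\E Z_n(y)^2=(s\otimes s)^\T\big(S\otimes S+\Pi C\Pi^\T\big)^n(s\otimes s).
\end{align}
The matrix in parentheses is symmetric and nonnegative, and $\|s\|=1$. It suffices to prove $\Pi C\Pi^\T\preceq r^2I-S\otimes S$. This is equivalent to $C^{1/2}GC^{1/2}\preceq I$, where
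\[
G\triangleq\Pi^\T(r^2I-S\otimes S)^{-1}\Pi,\quad
G_{j\ell}=\sum_{t\geq0}\frac{([S^t]_{j\ell})^2}{r^{2t+2}} .
\]
Being symmetric and nonnegative, $G$ satisfies $G\preceq{\rm diag}(w_j)$, where $w_j=\sum_tr^{-2t-2}[S^{2t}]_{jj}$ are its row sums. Since $[S^{2t+1}]_{jj}\geq a_{jj}[S^{2t}]_{jj}$, separating even and odd powers gives
\begin{align}
g_j\triangleq[(rI-S)^{-1}]_{jj}=\sum_{t\geq0}\frac{[S^t]_{jj}}{r^{t+1}}\geq(r+a_{jj})w_j .
\end{align}
The first condition in~\eqref{eq:cond} says that $d_je_je_j^\T\preceq rI-S$. Testing it on $(rI-S)^{-1}e_j$ yields $d_jg_j\leq1$. Therefore $C_{jj}w_j\leq(r+a_{jj})d_jw_j\leq d_jg_j\leq1$.
\end{proof}

We call the data \emph{Gaussian} if the two likelihoods of each agent are Gaussian with a common covariance, which may depend on the agent.

\begin{Thm}[\textbf{Gaussian data}]\label{thm:gauss}
Consider the consensus rule on a reversible network with Gaussian data. Let $\rho_k=\rho_k\big(a_{kk}(e^{D_k}-1)\big)$ and $r=\max_k\rho_k>1$. Then every agent $k$ satisfies
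\begin{align}
\gamma(\{k\})\geq2\log\rho_k-\log r .
\label{eq:main}
\end{align}
In particular, an agent with $\rho_k=r$ blocks learning on its own, and $\gamma(\{k\})\geq\log r$.
\end{Thm}

\begin{proof}
Let $\omega=(\omega_{j,i})$ be an array of independent standard Gaussian variables, and let $y_{j,i}=\exp(\sqrt{2D_j}\,\omega_{j,i}-D_j)$. These are the likelihood ratios of honest agents. Corrupting agent $k$ multiplies its ratios by $e^{2D_k}$. Let $F_t(\omega)$ be the value of $\log Z_n$ when every $y_{k,i}$ is multiplied by $e^{tD_k}$. Then $F_2(\omega)$ has the law of $\log Z_n(\xi)$ for $\cM=\{k\}$.

By~\eqref{eq:path}, $F_t(\omega)$ is Lipschitz in $\omega$ and jointly convex in $(t,\omega)$. Hence, for every array $z$,
\begin{align}
F_1(\omega+z)\leq\tfrac12F_2(\omega)+\tfrac12F_0(\omega+2z).
\label{eq:convex}
\end{align}
The Bou\'e--Dupuis formula~\cite{boue},~\cite[Lemma~1]{chen} states that, for Lipschitz $F$,
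\begin{align}
\log\E e^{F(\omega)}=\sup_v\E\Big[F\Big(B_1+\int_0^1v\Big)-\frac12\int_0^1\|v\|^2\Big],
\end{align}
where $B$ is a standard Brownian motion and $v$ ranges over square-integrable progressively measurable processes. Apply it to $F_1$. Use~\eqref{eq:convex} with $z=\int_0^1v$, and note that $\frac12\|v\|^2=\frac14\cdot\frac12\|2v\|^2$. Applying the formula again, to $2F_0$ with control $2v$, we obtain
\begin{align}
\log\E e^{F_1}\leq\tfrac12\E F_2+\tfrac14\log\E e^{2F_0}.
\label{eq:three}
\end{align}
Put $d_j=a_{jj}(e^{D_j}-1)$. By independence over time, $\E e^{F_1}=u^\T(A^\T+d_ke_ke_k^\T)^n\one$, so the left side of~\eqref{eq:three} is $n\log\rho_k+O(1)$. A spectral radius of a nonnegative matrix dominates its diagonal entries, so $r\geq a_{jj}e^{D_j}$. Since $v_j=e^{2D_j}-1$,
\[
a_{jj}^2v_j=(a_{jj}e^{D_j}+a_{jj})d_j\leq(r+a_{jj})d_j .
\]
Lemma~\ref{lem:second} gives $\E e^{2F_0}\leq r^{2n}$. Divide~\eqref{eq:three} by $n$ and let $n\to\infty$.
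\end{proof}

On a vertex-transitive reversible network of identical Gaussian agents, all $\rho_k$ coincide, so every agent can block learning. We turn next to bounded likelihood ratios, which is the data assumption of~\cite{source}. The Gaussian control is replaced by a coupling.

\begin{Thm}[\textbf{Bounded likelihood ratios}]\label{thm:bounded}
Consider the consensus rule on a reversible network. Suppose that $|\log\xi_{j,i}|\leq b$ and $a_{jj}\leq e^{-10b}$ for all $j$. Define
\[
\tau=\frac1{1+e^{8b}},\quad m_j=\E_{\theta_0}\xi_{j,i}^2,\quad d_j=a_{jj}(m_j^\tau-1).
\]
If agent $k$ attains $r=\max_j\rho_j(d_j)>1$, then $\gamma(\{k\})\geq\log r$.
\end{Thm}

\begin{proof}
Let $\cM=\{k\}$, and let the vector $H$ have $H_k=m_k$ and all other entries equal to $1$. Products and powers of vectors are taken entrywise. Write $\xi_i=Hy_i$, and let $\nu$ be the law of $y_i$. Its coordinates are independent, have mean $1$, and each varies by a factor of at most $e^{2b}$.

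\emph{Step 1: second moment.} For $j\neq k$ we have $v_j=m_j-1$ and $m_j\leq e^b$. For agent $k$,
\[
v_k\leq m_k^{-2}\,\E_{\theta_0}\big[\xi_{k,i}(\xi_{k,i}-1)^2\big]\leq e^b(m_k-1)/m_k^2 .
\]
In both cases $v_j\leq e^b(m_j-1)/m_j\leq e^b\log m_j$. Also, $d_j\geq a_{jj}\tau\log m_j$. Therefore
\[
a_{jj}^2v_j\leq a_{jj}(e^b+e^{9b})d_j\leq a_{jj}(1+e^{10b})d_j\leq(1+a_{jj})d_j,
\]
and Lemma~\ref{lem:second} gives $\E Z_n(y)^2\leq r^{2n}$.

\emph{Step 2: a one-step coupling.} Let $W(y)=p_0+\sum_jp_jy_j$, with nonnegative coefficients that sum to $1$. Let $y\sim\nu$, and let $y'$ have density $\Gamma=W^2/\E_\nu W^2$ with respect to $\nu$. Expanding $W^2$ shows that the law of $y'$ is a mixture of product laws whose marginals are those of $\nu$ reweighted by $1$, $y_j$, or $y_j^2$. Such reweightings are stochastically increasing. We can thus select a mixture component and couple by quantiles so that $y\leq y'\leq e^{2b}y$. We claim that $z=y^\tau(y')^{1-\tau}$ satisfies
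\begin{align}
\E\log W(z)\geq\tfrac{1-\tau}2\,\E\log\Gamma(y').
\label{eq:onestep}
\end{align}
Since $\log t\leq(t-1)/\sqrt t$ for $t\geq1$,
\[
y'-z\leq\tau y'\log(y'/y)\leq\beta(y'-y),\qquad\beta\triangleq\tau e^b\in[\tau,1].
\]
Let $K(s)=\log\E_\nu W^s$. Concavity of the logarithm gives
\[
\E\log W(z)\geq\beta K'(0)+(1-\beta)K'(2),
\]
while $\E\log\Gamma(y')=2K'(2)-K(2)$.

Now $K''(s)$ is the variance of $\log W$ under $\nu$ reweighted by $W^s$. For $s\in[0,2]$, the densities of these laws with respect to each other are at most $e^{4b}$. Hence $e^{-4b}\bar K\leq K''\leq\bar K$ on $[0,2]$, where $\bar K$ is the maximum of $K''$ there. Since $K(0)=K(1)=0$,
\begin{align*}
-K'(0)&=\textstyle\int_0^1(1-s)K''(s)\,ds\leq\bar K/2,\\
K'(2)&=\textstyle\int_0^2\min(s,1)K''(s)\,ds\leq3\bar K/2,\\
K(2)&=\textstyle\int_0^2(1-|s-1|)K''(s)\,ds\geq e^{-4b}\bar K .
\end{align*}
The left side of~\eqref{eq:onestep} minus the right side is then at least
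\begin{multline*}
\tfrac{1-\tau}2K(2)+\beta K'(0)-(\beta-\tau)K'(2)\\
\geq\tfrac{\tau\bar K}2\big(e^{4b}-4e^b+3\big)\geq0 .
\end{multline*}

\emph{Step 3: iteration.} Let $f>0$ satisfy $f^\T M(H^\tau)=rf^\T$, and set $\eta_0=\one$. Given the past, the function
\[
W_i(y)=\frac{f^\T M(H^\tau y)\eta_{i-1}}{r\,f^\T\eta_{i-1}}
\]
has the form required in Step~2. Draw $(y_i,y_i',z_i)$ from that coupling, call the density $\Gamma_i$, and set $\eta_i=M(H^\tau z_i)\eta_{i-1}$. The vectors $y_i$ are still independent with law $\nu$. Put $\Delta=\sum_{i\leq n}\E\log\Gamma_i(y_i')$.

Since $f^\T\eta_n=r^nf^\T\one\prod_iW_i(z_i)$, inequality~\eqref{eq:onestep} gives
\begin{align}
\E\log Z_n(H^\tau z)\geq n\log r+\tfrac{1-\tau}2\Delta-O(1).
\label{eq:b1}
\end{align}
Integrating out one time step after another, starting from the last, shows that $\E[Z_n(y')^2/\prod_i\Gamma_i(y_i')]=\E Z_n(y)^2$. By Jensen's inequality and Step~1,
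\begin{align}
\E\log Z_n(y')\leq n\log r+\Delta/2 .
\label{eq:b2}
\end{align}
Finally, H\"older's inequality in~\eqref{eq:path} gives
\[
Z_n(H^\tau z)\leq Z_n(Hy)^\tau Z_n(y')^{1-\tau}.
\]
Combining this with~\eqref{eq:b1} and~\eqref{eq:b2} cancels $\Delta$ and leaves $\E\log Z_n(Hy)\geq n\log r-O(1)$.
\end{proof}

On translation-invariant networks, such as rings, tori, and hypercubes, no condition on the likelihoods beyond Assumption~\ref{asm} is needed. The idea is that $Z_n$ would be an exact likelihood ratio if the corruption wandered at random, and keeping it in one place can only increase the exponent.

\begin{Thm}[\textbf{Translation-invariant networks}]\label{thm:group}
Let $\cN$ be a finite abelian group and $a_{\ell k}=\alpha(k-\ell)$, where $\alpha(s)=\alpha(-s)$ and $\alpha(0)\geq1/2$. Let all agents share the same pair of likelihoods. Then, under both consensus and diffusion, $\gamma(\{k\})>0$ for every $k$.
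\end{Thm}

\begin{proof}
We may take $k=0$. Let $s_1,\dots,s_n$ be independent, equal to $s\neq0$ with probability $2\alpha(s)$ and to $0$ otherwise. With independent fair bits $\epsilon_i,\epsilon_i'$ and independent uniform starting points, define
\[
X_i=X_{i-1}+\epsilon_i's_i,\qquad Y_i=Y_{i-1}+\epsilon_is_i .
\]
Given $(s_i)$, the paths $X$ and $Y$ are independent and identically distributed. Unconditionally, $R=Y-X$ has a uniform start and independent increments with law $\alpha$, so it is the path in~\eqref{eq:path}.

Consider the consensus rule. Let $\nu_0$ and $\nu_1$ be the laws of an honest and a malicious likelihood ratio, so that $\nu_1(dt)=t\,\nu_0(dt)$. Given $(s_i)$, consider two laws for an array $\omega_i(p,q)$, with $i\leq n$ and $p,q\in\cN$. Under $P$, the entries are independent with law $\nu_0$. Under $Q$, we first draw $X$ and then change the law of the entries $\omega_i(X_{i-1},X_i)$ to $\nu_1$. The density of $Q$ with respect to $P$ is
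\begin{align}
\Lambda=\E_Y\Big[\textstyle\prod_i\omega_i(Y_{i-1},Y_i)\,\Big|\,(s_i)\Big].
\end{align}
For each $i$, count the entries of $\omega_i$ that exceed $1$. Under both $P$ and $Q$, these counts are independent and identically distributed over $i$, with laws that do not depend on $(s_i)$. The two laws differ, because $\nu_1(1,\infty)>\nu_0(1,\infty)$. The data processing inequality gives $\E_Q\log\Lambda=D_{\rm KL}(Q\|P)\geq cn$ for a constant $c>0$.

We can realize $Q$ by setting
\[
\omega_i(X_{i-1}+\ell,X_i+\ell)=\xi_{\ell,i},\qquad\ell\in\cN,
\]
and filling the other entries with fresh samples from $\nu_0$. At time $i$, the path $Y$ reads $\xi_{R_{i-1},i}$ if $R_i=R_{i-1}$, and a fresh entry of mean $1$ otherwise. Averaging over the fresh entries, $X$, and $(s_i)$ therefore gives $\E[\Lambda\,|\,\xi]=Z_n(\xi)$. By Jensen's inequality, $\E\log Z_n(\xi)\geq cn$.

For diffusion, repeat the argument with an array $\omega_i(p)$, of which $Y$ reads $\omega_i(Y_{i-1})$, and set $\omega_i(X_{i-1}+\ell)=\xi_{\ell,i}$.
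\end{proof}

All three theorems use links that work in both directions. These allow the false belief to return to the malicious agent and be amplified again. The next result shows that a one-way network can behave very differently.

\begin{Thm}[\textbf{A resilient directed network}]\label{thm:ring}
Consider the consensus rule on the directed ring $\mathbb Z_N$, with $a_{kk}=a_{k-1,k}=1/2$, and Gaussian data with $D_k=D\in(0,1/6]$. There is $c>0$, depending only on $D$, such that the network learns almost surely whenever $1\leq|\cM|\leq cN$.
\end{Thm}

\begin{proof}
First suppose that all agents are honest, with ratios $y$ generated from $\omega$ as in the proof of Theorem~\ref{thm:gauss}. Fix $64\leq n<N$ and $k$. Let $T_{k\ell}$ be the entries of $M(y_n)\cdots M(y_1)$, and let $T=\sum_\ell T_{k\ell}$. Then $T$ is the density of the law $Q$ under which a path $R$ is drawn backward from $R_n=k$, and $\omega_{R_i,i}$ is shifted by $\sigma=\sqrt{2D}$ whenever $J_i=1$.

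Consider the pairs $(\ell,i)$ with $\ell$ within distance $n^{2/3}$ of $k-(n-i)/2$. There are at most $3n^{5/3}$ of them. By Hoeffding's inequality, with probability at least $1-2ne^{-2n^{1/3}}$, the path stays in this tube and uses at least $n/2-n^{2/3}\geq n/4$ self-loops. Let $\mathcal E$ be the event that the sum of $\omega$ over the tube exceeds $\sigma n/8$. Gaussian tail bounds give
\[
\mathbb P(\mathcal E)\leq e^{-Dn^{1/3}/192},\quad
Q(\mathcal E^c)\leq e^{-Dn^{1/3}/192}+2ne^{-2n^{1/3}} .
\]
At most $n+1$ of the $T_{k\ell}$ are nonzero. Using the Cauchy--Schwarz inequality twice,
\[
\textstyle\sum_\ell\E\sqrt{T_{k\ell}}\leq\sqrt{n+1}\,\big(\sqrt{\mathbb P(\mathcal E)}+\sqrt{Q(\mathcal E^c)}\big)\leq\frac12
\]
for some $n=n_0(D)$. Subadditivity of the square root and independence of successive blocks give $\E\sqrt{Z_{mn_0}(y)}\leq\sqrt N\,2^{-m}$. Thus $\gamma(\emptyset)\leq-2(\log2)/n_0$ for all $N>n_0$.

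Now let $|\cM|=f$. We have $\xi=Hy$, where $H_k=e^{2D}$ on $\cM$ and $H_k=1$ elsewhere. By~\eqref{eq:path}, $Z_n(Hy)^2\leq Z_n(y)Z_n(H^2y)$. Jensen's inequality then gives $2\gamma(\cM)\leq\gamma(\emptyset)+\log\rho$, where $\rho\geq1$ is the spectral radius of $M(H^2)$. Multiplying the eigenvector equations around the ring yields
\[
(2\rho-1)^{N-f}(2\rho-e^{4D})^f=1 .
\]
Since $2\rho-e^{4D}\geq2-e^{2/3}>e^{-3}$, we get $\log\rho\leq\log(2\rho-1)\leq3f/(N-f)$. If $c$ is small enough and $1\leq f\leq cN$, then $N>n_0$, $\gamma(\cM)<0$, and~\eqref{eq:majority} holds. Lemma~\ref{lem:exp}(b) applies.
\end{proof}

\section{Detection from Votes}

Because the false belief persists, coarse observations keep carrying information about its source. Suppose that at each time an observer polls every agent. Agent $k$ returns a vote $b_{k,i}\in\{0,1\}$, drawn with fresh randomness and equal to $1$ with probability $x_{k,i}$. Algorithm~\ref{alg} flags an agent if it votes for $\theta_1$ more often than its neighborhood does. It needs no likelihood models, and the test for agent $k$ uses only the weights and votes in the neighborhood of $k$.

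\begin{algorithm}
\KwData{Votes $b_{k,i}$ for $i\leq n$; weights $a_{\ell k}$.}
\KwResult{Estimated malicious set $\widehat\cM_n$.}
Compute the vote frequencies $\bar b_{k,n}=n^{-1}\sum_{i=1}^nb_{k,i}$\;
Compute the scores $s_{k,n}=\bar b_{k,n}-\sum_\ell a_{\ell k}\bar b_{\ell,n}$\;
Return $\widehat\cM_n=\{k:s_{k,n}>n^{-1/4}\}$\;
\caption{Detection by counting votes}
\label{alg}
\end{algorithm}

\begin{Thm}[\textbf{Exact detection}]\label{thm:detect}
Under the consensus rule, the following hold almost surely for all large $n$.
\begin{enumerate}
\item[(a)] No honest agent belongs to $\widehat\cM_n$.
\item[(b)] If $\cM$ blocks learning and~\eqref{eq:majority} holds, then $\widehat\cM_n$ is exactly the set of informative malicious agents.
\item[(c)] If, in addition, all agents are informative, then every agent with the largest vote frequency is malicious.
\end{enumerate}
\end{Thm}

\begin{proof}
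Let $\phi_k(x)=\E[\psi_{k,i}\,|\,x_{k,i-1}=x]-x$, which is continuous in $x$. By~\eqref{eq:cons},
\[
x_{k,i}-\textstyle\sum_\ell a_{\ell k}x_{\ell,i-1}=a_{kk}(\psi_{k,i}-x_{k,i-1}).
\]
The differences between votes and beliefs, and between $\psi_{k,i}$ and its conditional mean, are bounded martingale differences. Azuma's inequality and the Borel--Cantelli lemma give
\begin{align}
s_{k,n}=\frac{a_{kk}}n\sum_{i=0}^{n-1}\phi_k(x_{k,i})+o(n^{-1/4})\quad\text{a.s.}
\label{eq:score}
\end{align}
For an uninformative agent, $\phi_k=0$. For an informative honest agent, $\psi_{k,i}$ is strictly concave in $\xi_{k,i}$ and $\E\xi_{k,i}=1$, so $\phi_k<0$ on $(0,1)$. This proves (a). For an informative malicious agent, $1-\psi_{k,i}$ is strictly concave in $1/\xi_{k,i}$ and $\E[1/\xi_{k,i}]=1$, so $\phi_k>0$ on $(0,1)$.

Under the conditions of (b), Lemma~\ref{lem:exp}(c) and~\eqref{eq:score} show that $\liminf s_{k,n}>0$ for informative malicious agents and $\limsup s_{k,n}<0$ for informative honest ones. This proves (b). An agent with the largest frequency has $s_{k,n}\geq0$, which proves (c).
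\end{proof}

Part (c) requires no knowledge of the graph or its weights. For identical Gaussian agents on a vertex-transitive reversible network, Theorems~\ref{thm:gauss} and~\ref{thm:detect} show that Algorithm~\ref{alg} recovers every malicious set with $|\cM|<N/2$. Under standard geometric pooling, by comparison, such a minority is overruled exponentially fast~\cite{nedic}, and only finitely many votes for $\theta_1$ are ever cast.

\section{Examples}

In this section, we illustrate the results on two networks where the calculations can be done by hand.

Consider first identical agents that use diffusion with $a_{\ell k}=1/N$. Then $Z_n(\xi)=\prod_iW_i$, where $W_i=N^{-1}\sum_k\xi_{k,i}$. Let $\E_0$ denote expectation when all agents are honest. Corrupting agent $1$ reweights the data by $\xi_{1,i}$, so by symmetry
\begin{align*}
\gamma(\emptyset)&=\E_0\log W_i<0,\\
\gamma(\{1\})&=\E_0[\xi_{1,i}\log W_i]=\E_0[W_i\log W_i]>0 .
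\end{align*}
The honest ratios have mean one, so the honest majority suppresses the false belief only through the fluctuations of $W_i$. Adding honest agents weakens these fluctuations as fast as it dilutes the malicious agent.

Consider next the consensus rule on the undirected ring with $a_{kk}=1/2$ and $a_{k\pm1,k}=1/4$, and Gaussian data with $D_k=D$. With $d=(e^D-1)/2$, the spectral radius $\rho=\rho_k(d)$ solves $d\sum_t\rho^{-t-1}[A^t]_{kk}=1$. Return probabilities on the ring are at least those on the line, which are $\binom{2t}{t}4^{-t}$. Hence $\rho(\rho-1)\geq d^2$, and Theorem~\ref{thm:gauss} gives
\begin{align}
\gamma(\{k\})\geq\log\frac{1+\sqrt{1+(e^D-1)^2}}2
\end{align}
for every $k$ and every $N\geq3$. By~\eqref{eq:mass}, the time-averaged total false belief is bounded below by a positive constant that does not depend on $N$. For $D\leq1/6$, making the links one-way, with the same data and self-weights, raises the number of tolerated malicious agents from zero to a constant fraction of $N$.

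Two cases remain open. We have not proved that one agent can block the consensus rule on every reversible network for all likelihood models. We have also not extended Theorem~\ref{thm:gauss} to the diffusion rule.

\end{document}
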